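# Optimal Admission Control in Partially Observable Queueing Networks Cannot Be Learned Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller admits or rejects the jobs offered to an unknown Jackson network and sees only arrival and departure times. Known regret bounds for this problem compare the learner with the best policy based on the current number of jobs. We show that the true optimum, which may use the whole observed history, cannot be learned efficiently.

There are feed-forward networks of single-server stations, of size at most $Q$, on which every algorithm has regret at least $T/Q$ for all horizons $T$ between $Q$ and $Q^{c\log Q/\log\log Q}$. This holds whatever the computing power of the algorithm. With four multi-server stations, the range extends to $\exp(Q^c)$. For stable single-server networks with known parameters, we show that the optimal gain is NP-hard to approximate within a polynomial factor, even under full observation.

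## 1 Introduction

In a fully observed Markov decision process, optimistic algorithms have regret $\tilde O(\sqrt T)$, with a factor polynomial in the diameter and in the numbers of states and actions [2]. A queueing network has exponentially many states, and they are often hidden. Anselmi, Gaujal and Rebuffi [1] asked whether the structure of Jackson networks makes up for this. Can the optimal admission policy be learned from arrivals and departures alone, with a regret that depends only mildly on the network?

Their analysis uses Norton's theorem [3] to replace the network by a birth-and-death queue. It gives regret $\tilde O(\sqrt T)$ against the best policy that looks at the current number of jobs. However, the controller also knows *when* jobs came and went, and the optimal policy of this partially observable process (POMDP) can use that information. It is suggested in [1, Section 3.3], without proof, that the count-based benchmark is the most one can hope to learn. This paper addresses the question for the true optimum.

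### 1.1 Reinforcement learning in POMDPs and in queues

General POMDPs are PSPACE-hard to solve [4]. Combination locks show that learning them can take exponentially many samples [5, 6], and positive results assume that observations reveal enough about the state [6, 7]. These locks use freely chosen transitions. In a Jackson network, jobs are identical, routing ignores the state, and the only action is to add a job.

For queues, positive results cover observed birth-and-death systems [8, 9] or restricted classes of policies [1, 11]. A similar restriction is made for hidden Markovian bandits in [12]. Xia [10] proved that thresholds are optimal among count-based policies. Glynn and Mandjes [13] give conditions under which a Jackson network is identifiable from end-to-end records.

Computational hardness is known for routing and sequencing in multiclass networks [14], and for access control in deterministic multicommodity networks [15]. We know of no earlier superpolynomial lower bound, statistical or computational, for admission to a single-class Jackson network.

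### 1.2 Contribution and methodology

Theorem 4.1 shows that no algorithm has regret $\mathrm{poly}(\text{size})\,T^{1-b}$, for any $b>0$, on feed-forward single-server networks. It needs no complexity assumption. Theorem 5.1 gives a computational obstruction for stable networks. It also shows that the count-based optimum can earn a vanishing fraction of the true optimal gain.

The main difficulty is that a single server reveals itself: two jobs suffice to create a visible wait. We hide the routing by two mechanisms that together cover every load. At moderate load, idle stations can be relabelled, so only low moments of the routing probabilities matter. At high load, a busy exit server erases what happens upstream.

Moment matching is a standard device for statistical lower bounds [17], and we use Joffe's construction of limited independence [16]. The proof of Theorem 5.1 encodes a graph by differences of integers, an idea used for circulant graphs in [18].

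### 1.3 Organization

Section 2 defines the model and Section 3 constructs the hard networks. Section 4 states the main result and outlines its proof. Section 5 treats stable networks, and Section 6 concludes. The proofs are in the appendices.

## 2 Admission control in a queueing network

A network $M$ has $N$ first-come-first-served stations. Station $i$ has $c_i$ exponential servers of rate $\mu_i$, and $M$ is *single-server* if every $c_i=1$. Jobs arrive as a Poisson process of rate $\lambda$, and admitted jobs follow a Markov routing matrix. All our networks are *feed-forward*: no job can visit a station twice.

An arrival must be rejected when $S$ jobs are present. A rejection costs $\gamma_{\rm reject}$, and each job present costs $\gamma_{\rm hold}=1$ per unit of time. Time is continuous and the network starts empty. We call $M$ *stable* if every station has load below one when the cap $S$ is removed and all jobs are admitted.

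The *size* $|M|$ is the least $Q\ge2$ such that $N,S,c_i\le Q$ and all nonzero rates, routing probabilities and costs lie in $[1/Q,Q]$. If admissions stop, the network empties in mean time at most $|M|^3$, and the controller sees this. Thus a reset is always available at polynomial cost.

### 2.1 Problem formulation

Let $A(T)$ be the number of admissions by time $T$, and let $s_t$ be the number of jobs present at time $t$. The reward of a policy $\pi$ is the cost that it saves compared with rejecting every job:

$$V^\pi(T)=\mathbb E\Big[\gamma_{\rm reject}A(T)-\int_0^T s_t\,dt\Big].$$

Its gain is $\liminf_T V^\pi(T)/T$. We consider three optimal gains,

$$0\le g^{\rm count}\le g^{\rm obs}\le g^{\rm full}.$$

The first is over functions of $s_t$, and is the benchmark of [1]. The second is over randomized policies that use past arrivals, decisions and departures. The third also allows the states of all stations to be seen.

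### 2.2 Regret

A learning algorithm $\mathcal L$ is a policy of the second kind. It may know $T$ and a family of networks containing $M$. Its regret is

$$\mathrm{Reg}(M,\mathcal L,T)=T\,g^{\rm obs}(M)-V^{\mathcal L}(T).$$

## 3 Construction of the hard networks

### 3.1 High-level description

We first build a *lock*: a subnetwork that slows down slightly when it is fed a secret pattern of arrivals, and otherwise reveals almost nothing about that pattern.

We then place two locks in parallel. A controller who knows one of the patterns obtains a weak hint about which lock a job went through. Further downstream, we arrange a tie between two admission rules, which this hint breaks profitably. A learner must find a pattern before it can obtain the hint.

### 3.2 Locks

All asymptotics are for $n\to\infty$, with integer parameters satisfying $n^3\le S,\lambda\le Z\le e^{\sqrt n}$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(n)}$. This survives union bounds over $Z^{O(1)}$ events. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/Z$.

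A *line* of delay $\Delta$ and accuracy $\rho$ is a series of single-server stations that each job crosses in time $\Delta\pm\rho$ w.h.p. Lines of polynomial size are given by Lemma E.2.

A *box* is an initially empty feed-forward network that is fed a finite set $\mathbf t$ of entry times. The input $\mathbf t$ is *admissible* if:

- it lies in an interval of length $Z^5$;
- it has at most $S/2+S^{2/3}$ points;
- it has at most $\lambda\ell$ points in every interval of length $\ell\ge\lambda^{-1/2}$.

**Definition 3.1.** Let $(F_w)$ be boxes of size at most $Z$, indexed by a finite set of *keys*. Let $P_w(\mathbf t)$ be the law of the set of departure times from $F_w$. Let $w,w'$ be independent uniform keys. The family is a *lock with leak* $\varepsilon$ if the following hold.

- **(L1)** The sojourn time of a solitary job has the same law in every $F_w$.
- **(L2)** For every admissible $\mathbf t$, we have $\mathbb E\|P_w(\mathbf t)-P_{w'}(\mathbf t)\|_{TV}\le\varepsilon$.
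- **(L3)** W.h.p. over $(w,w')$, there are a time $t^*\le Z$ and a Poisson input for which the mean number of departures by $t^*$ is smaller in $F_w$ than in $F_{w'}$ by at least $1/Z$. The intensity of this input is supported on $[0,Z]$, has density at most $\lambda/2$, and has mass at most $S/2-S^{2/3}$.

### 3.3 A lock with single-server stations

Let $n$ be a power of two, $d=\lfloor n^{1/3}\rfloor$ and $K=n^d$. Identify $\{1,\dots,n\}$ with the field of $n$ elements, and list the polynomials of degree less than $d$ as $f_1=0,f_2,\dots,f_K$. Let $\chi_l(j)$ be $+1$ or $-1$ according as the first bit of $f_l(j)$ is $0$ or $1$. Then $\chi_1\equiv1$. By interpolation, for uniform $l$, any $d$ of the signs $\chi_l(j)$ are independent and fair. Set

$$\delta=K^{-6},\qquad \eta=\delta^2,\qquad B=K^{40},\qquad S=(2+\eta)nB,\qquad \lambda=600B/\delta .$$

Let $u(x)=(6-2x)/5$ on $[0,1]$ and $u=0$ elsewhere. Let $v$ be Lebesgue measure on $[-2,0]$ plus a unit atom at $0$.

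The key is $w\in\{\pm1\}^n$. The box has $K$ *test stations* of rate $(1+\delta/2)\eta B/K$. They all feed an *exit station* of rate $(1-\eta)B/3$. An entering job picks a uniform $j\in\{1,\dots,n\}$ and, independently, one of three kinds.

| Kind | Probability | Ideal delay | Next station |
|---|---|---|---|
| mask | $1-\eta$ | $10j+\xi-\eta$, with $\xi\sim v/3$ | the exit station |
| ordinary | $\eta(1-\delta)$ | $10j+\xi$, with $\xi\sim u$ | a uniform test station |
| special | $\eta\delta$ | $10j+\xi$, with $\xi\sim u$ | test station $l$, with probability $(1+\chi_l(j)w_j)/K$ |

To implement the delays, round them to multiples of $K^{-30}/2$. Use a separate line of accuracy $K^{-30}/2$ for each index, kind and rounded value. The size of the box is at most some $Z=K^{\Theta(1)}$.

**Proposition 3.2.** *This family is a lock with leak $Z^{-\Omega(\log Z/\log\log Z)}$.*

Multi-server stations allow a simpler and stronger lock, described in Appendix C.

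**Proposition 3.3.** *There is a lock with $Z=n^{O(1)}$ and leak $e^{-\Omega(n)}$ whose boxes have two multi-server stations each.*

### 3.4 The network

Given a lock, set

$$p=Z^{-9},\qquad \alpha=Z^{-80},\qquad \mu=Z^{-C_1},\qquad r=2\alpha^2p/\mu,$$

where $C_1$ is a large absolute constant. In the network $M_{w,w'}$, an admitted job proceeds as follows.

1. It crosses an *entrance line* of delay $Z^6$ and accuracy $Z^{-11}$.
2. A fair coin makes it *red* or *blue*. Red jobs enter a copy of $F_w$, and blue jobs enter a copy of $F_{w'}$.
3. After its box, it leaves the network with probability $1-p$. Otherwise it is *slow*.
4. A slow red job visits the *shared station* with probability $2\alpha$. Every other slow job visits one of $\alpha^{-3}$ *spare stations*, chosen uniformly. Each of these stations has one server of rate $\mu$, after which the job leaves.

Colours and kinds only name routes, so this is a single-class Jackson network. Let $m$ be the mean total service time of a job. It does not depend on the keys, by (L1). We set $\gamma_{\rm reject}=m+r$.

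## 4 Regret of an arbitrary learning algorithm

### 4.1 Main result

**Theorem 4.1.** *There is a constant $c>0$ such that, for infinitely many $Q$, there is a finite family of feed-forward single-server networks of size at most $Q$ with the following property. For every learning algorithm $\mathcal L$, and for $M$ drawn uniformly from the family,*

$$\mathbb E\,\mathrm{Reg}(M,\mathcal L,T)\ \ge\ \frac TQ\qquad\text{for all } Q\le T\le Q^{\,c\log Q/\log\log Q}.$$

*The networks in the family differ only in their routing probabilities. If four stations may have several servers, the same holds for all $Q\le T\le \exp(Q^c)$.*

Taking $T=Q^{(a+2)/b}$ gives the following consequence.

**Corollary 4.2.** *For any $a>0$ and $0<b\le1$, no algorithm satisfies $\mathrm{Reg}(M,\mathcal L,T)\le|M|^aT^{1-b}$ for all $T\ge1$ and all feed-forward single-server networks.*

The theorem concerns polynomial versus superpolynomial dependence. We have not optimized the exponents, and they are large. Also, the hard networks would be overloaded without admission control. This is the regime of the experiments in [1], but the analysis there assumes stability. We return to stable networks in Section 5.

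### 4.2 Outline of the proof

**Proposition 4.3.** *Given a lock with negligible leak $\varepsilon$, there are constants $C,c>0$ such that, for large $n$, every $M_{w,w'}$ has size at most $Z^C$, and every $\mathcal L$ satisfies*

$$\mathbb E\,\mathrm{Reg}(M_{w,w'},\mathcal L,T)\ge T/Z^C\qquad\text{for } Z^C\le T\le\min(\varepsilon^{-1/2},e^{cn}).$$

Theorem 4.1 follows from Propositions 3.2, 3.3 and 4.3, with $Q=Z^C$.

Here is the reason for the choice of $r$. Net of service costs, admissions earn $2\alpha^2/\mu$ per slow job. Each slow job of unknown colour that is already present costs a new slow job about $\alpha^2/\mu$ in waiting. Keeping one slow job in the network and keeping two therefore both give gain about $2\alpha^2$.

Appendix A proves three facts:

1. A controller who knows the keys has gain at least $\alpha^2(2+Z^{-16})$.
2. With two identical boxes, no controller has gain above $\alpha^2(2+O(Z^{-17}))$.
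3. A learner cannot distinguish $M_{w,w'}$ from $M_{w',w'}$.

## 5 Stable networks with known parameters

**Theorem 5.1.** *Consider stable feed-forward single-server networks with $\lambda=1/2$, all service rates equal to one, and rational data.*

1. *It is NP-hard to approximate $g^{\rm obs}$ within a factor $|M|^{1/100}$. The same holds for $g^{\rm full}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $|M|$ and $T$ has regret at most $|M|^aT^{1-b}$ for fixed $a,b>0$, even if it is given $M$.*
3. *For infinitely many such networks, $g^{\rm obs}\ge|M|^{1/100}g^{\rm count}>0$.*

In part 2, algorithms read event times to polynomially many digits. The factors in parts 1 and 3 refer to gains, that is, to saved costs. They are not ratios of total costs. The proof is in Appendix D.

## 6 Conclusion

Product form and cheap resets do not make the optimal admission policy efficiently learnable. A polynomial regret bound for all capped Jackson networks must restrict the benchmark, as [1] does, and the count-based restriction can lose most of the attainable gain.

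Two questions remain open. We do not know whether the information-theoretic lower bound holds for stable single-server networks. We also do not know whether the single-server bound can be raised to $\exp(Q^c)$.

## Appendix A Proof of Proposition 4.3

The size bound is clear from the construction. We repeatedly use the following fact. A job's sojourn in a box is dominated by a sum of $Z^2$ independent exponentials of mean $Z$. So is the time the boxes take to empty when nothing enters them. Both are therefore below $Z^4$ w.h.p.

### A.1 Gain of an informed controller

**Lemma A.1.** *If $(w,w')$ is as in (L3), then $g^{\rm obs}(M_{w,w'})\ge\alpha^2(2+Z^{-16})$.*

*Proof.* **The hint.** Write the intensity in (L3) as $x_1a$, with $a$ a probability density. For a Poisson process $\Xi$ of intensity $xa$ and an independent point $\zeta\sim a$, the Mecke and derivative formulas [20] read

$$\mathbb E\sum_{y\in\Xi}f(y,\Xi\setminus y)=x\,\mathbb Ef(\zeta,\Xi),\qquad \frac{d}{dx}\mathbb Ef(\Xi)=\mathbb E[f(\Xi\cup\zeta)-f(\Xi)].$$

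Let $\Psi_w(x)$ be the mean number of departures from $F_w$ by $t^*$ under this input. An added job leaves by $t^*$ with probability $\Psi_w/x$. Its mean effect on the number of *other* departures is thus $\Psi_w'-\Psi_w/x=x(\Psi_w/x)'$.

Put $D=(\Psi_{w'}-\Psi_w)/x$. The added job is alone with probability $e^{-x}$, so (L1) gives $|D(x)|\le x$. By (L3), $D(x_1)\ge Z^{-2}$. Integrating $D'$ from $Z^{-2}/2$ to $x_1$ shows that $x^2D'(x)\ge Z^{-4}/4$ for some $x\le x_1$. Fix this $x$.

Feed the two boxes independent inputs of intensity $xa$. Let $\sigma_i=+1$ if job $i$ is blue and $\sigma_i=-1$ if it is red. Let $Y_{-i}$ count the other jobs that have left either box by $t^*$. The Mecke formula gives

$$\mathbb E\sum_i\sigma_iY_{-i}=x^2D'(x)\ge Z^{-4}/4. \tag{1}$$

**The policy.** Repeat the following cycle, starting from an empty network.

1. During $[0,Z]$, thin the arrivals to intensity $2xa$, admitting at most $S-1$ jobs. Call these jobs the *probe*.
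2. Let $Y$ be the number of departures by $T_0=Z^6+t^*$. With probability $Y/S$, admit the first arrival after $T_0$.
3. Wait until the network is empty.

Let $\tau$, $A$ and $W$ be the length, the number of admissions and the total waiting time of a cycle. Put $X=rA-W-2\alpha^2\tau$. By Lemma E.1, the gain is $2\alpha^2+\mathbb EX/\mathbb E\tau$.

Below, $R$ denotes any quantity bounded by a power of $Z$ that does not depend on $C_1$. Let $k$ count the slow jobs of the cycle, $k_*$ those sent to the shared station, and $\Pi$ the pairs of slow jobs sent to the same station. Then

$$\mathbb E\Pi\le\mathbb E\tbinom{k_*}2+S^2p^2\alpha^3\le S^2p^2\alpha^2.$$

Within mean time $R$, admissions are over and the entrance line and boxes are empty. The rest of the cycle is at most the longest remaining service time plus the remaining waiting time. Writing $\mathsf H_k=\sum_{i\le k}1/i$, memorylessness gives

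$$\mathbb EW\le R+\mathbb E\Pi/\mu,\qquad \mathbb E\tau\le R+\mathbb E(\mathsf H_k+\Pi)/\mu\le 2Sp/\mu .$$

Also $r\,\mathbb EA=2\alpha^2\mathbb Ek/\mu$. Using $2(k-\mathsf H_k)\ge\binom k2-3\binom k3$ and $\mathbb E\binom k3\le(Sp)^3$, we obtain

$$\mu\,\mathbb EX\ge \mathbb E\Big[\alpha^2\tbinom k2-\tbinom{k_*}2\Big]-O(\alpha^2p^2Z^{-6})-\mu R. \tag{2}$$

**The main term.** Each job is slow with probability $p$ and visits the shared station with probability $p\alpha$. Pairs within the probe therefore contribute zero to the expectation in (2). Pairs containing the extra job contribute

$$p\alpha^2\,\mathbb E\Big[\frac YS\sum_{i\in\text{probe}}\big(\mathbf 1_{i\text{ slow}}-\alpha^{-1}\mathbf 1_{i\text{ shared}}\big)\Big].$$

A slow service ends before $T_0$ with probability at most $S\mu T_0$. Up to an error $\mu R$, we may thus let $Y$ count only jobs that are not slow. Averaging over the routing after the boxes turns the last display into

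$$\frac{\alpha^2p^2(1-p)}S\ \mathbb E\sum_i\sigma_iY_{-i},$$

where $Y_{-i}$ now counts exits from the boxes by time $T_0$.

This expectation differs from the one in (1) in two ways. First, the probe is truncated at $S-1$ jobs, which has a negligible effect. Second, the entrance line moves entry times by up to $Z^{-11}$, without changing their order. Drive the servers of the boxes by Poisson clocks, whose total rate is at most $2Z^3$. The shifts change nothing unless a clock rings within $Z^{-11}$ of an entry, which has probability $O(Z^{-7})$. The sum is bounded by $Z^2$, so the error is $O(Z^{-5})$.

For $C_1$ large, (1) and (2) now give $\mu\,\mathbb EX\ge\alpha^2p^2Z^{-5}/6$. Hence $\mathbb EX/\mathbb E\tau\ge\alpha^2Z^{-15}/12$. ∎

### A.2 Reward with identical boxes

**Lemma A.2.** *In $M_{w',w'}$, every policy based on the observations satisfies*

$$V(T)\le\alpha^2\big(2+O(Z^{-17})\big)T+Z^{O(1)}.$$

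*Proof.* Stop admissions at $T$ and apply Lemma E.1. Each slow job accounts for $2\alpha^2/\mu$ of $r\,\mathbb EA(T)$. A *collision* occurs when a slow job finds its shared or spare station occupied. Each collision adds at least $1/\mu$ to the mean waiting time.

Decide whether a job will be slow when it enters its box. The number of slow jobs entering the boxes in a period of length $\ell$ is at most $S$ plus the number of slow services completed in that period. It is therefore dominated by

$$S+\mathrm{Poisson}(S\mu\ell). \tag{3}$$

**Blocks.** Cut time into blocks of length $\Theta=Z^{18}/\mu$. In a given block, let $t_0$ be the first time at which both boxes are empty, or the end of the block if there is no such time. W.h.p., at most $S$ jobs leave the entrance line in the first $Z^6/2$ time units of the block. There is then a gap of length $Z^4$ with no entry, so w.h.p. $t_0$ falls in this initial period.

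Call a slow job *counted* if it enters a box after $t_0$ and at least $1/\mu$ before the block ends. By (3), the block has $O(S)$ uncounted slow jobs on average. The number $k$ of counted jobs satisfies $\mathbb Ek^j=O(Z^{19j})$ for $j\le4$. Let $\mathcal C$ be the event that a collision occurs between $t_0$ and the end of the block. We claim that

$$2\alpha^2\,\mathbb Ek-\mathbb P(\mathcal C)\le\alpha^2\big(2\mu\Theta+O(1)\big). \tag{4}$$

The lemma follows by summing (4) over $\lceil T/\Theta\rceil$ blocks. Indeed, $S/(\mu\Theta)\le Z^{-17}$, and at most $S$ jobs enter the boxes after $T$.

**A comparison system.** From $t_0$ on, consider the *free* system, in which each new slow job is nominally assigned a station but receives a private server. Write $\mathbb E_0$ for its expectation. The two systems agree until the first collision. So $\mathbb P(\mathcal C)$ is also the probability of a nominal collision in the free system, and (3) gives

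$$\mathbb Ek\le\mathbb E_0k+O(Z^{19})\,\mathbb P(\mathcal C).$$

In the free system, call two counted jobs $i,j$ *concurrent* if $j$ enters a box after $i$, while $i$ is still in the network. Let $\Pi$ count the concurrent pairs. Let $\Pi_*$ count those with both jobs assigned to the shared station.

The colour of $j$ is a fresh fair coin. The boxes are identical and empty at $t_0$, and nominal assignments affect nothing. Exchanging the boxes therefore flips all colours without changing any observation or any job's entry and departure times. Hence a concurrent pair is entirely red with probability exactly $1/4$, and $\mathbb E_0\Pi_*=\alpha^2\mathbb E_0\Pi$. Two distinct pairs involve at least three jobs, so

$$\mathbb E_0\tbinom{\Pi_*}2\le(2\alpha)^3\mathbb E_0k^4=O(\alpha^3Z^{76}).$$

A pair counted by $\Pi_*$ produces a nominal collision within the block, with two possible exceptions. A counted job may spend more than $Z^4$ in its box, or a slow service may end within $Z^4$ after the entry of a counted job. For $C_1$ large, these events have total probability at most $\alpha^3$. Bonferroni's inequality gives

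$$\mathbb P(\mathcal C)\ge\alpha^2\mathbb E_0\Pi-O(\alpha^3Z^{76}).$$

The left side of (4) is thus at most

$$2\alpha^2\mathbb E_0k-(1-\alpha)\mathbb P(\mathcal C)\le\alpha^2\big(\mathbb E_0[2k-\Pi]+O(1)\big).$$

**The tie.** Let $y$ be the number of counted jobs that have entered a box and are still in the network. Each counted entry adds $2-y$ to $2k-\Pi$, with $y$ taken just before the entry. Put $\Phi(0)=0$, $\Phi(1)=2$ and $\Phi(y)=3$ for $y\ge2$. Then $2-y\le\Phi(y+1)-\Phi(y)$.

Departures decrease $\Phi(y)$ at mean rate at most $\mu y(\Phi(y)-\Phi(y-1))\le2\mu$. Hence $\mathbb E_0[2k-\Pi]\le2\mu\Theta+3$, which proves (4). ∎

### A.3 The learner cannot tell the difference

**Lemma A.3.** *Let $c>0$ be small and $1\le T\le\min(\varepsilon^{-1/2},e^{cn})$. Averaged over the keys, the values of $V^{\mathcal L}(T)/T$ in $M_{w,w'}$ and in $M_{w',w'}$ differ by a negligible amount.*

*Proof.* A *burst* is a maximal sequence of box entries with gaps shorter than $Z^4$. Outside an event of probability $Te^{-\Omega(n)}$, the following hold up to time $T+Z^6$.

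- The entrance line meets its accuracy. The jobs leaving it in any period of length $Z^6/2$ were then all inside it when the period began. So a burst has at most $S$ jobs and lasts at most $Z^5$.
- The boxes empty between bursts.
- The red and blue parts of every burst are admissible. Their sizes are controlled by Hoeffding's inequality. For the rate condition, colour all arrivals in advance. Each colour is a Poisson process of rate $\lambda/2$, which is then thinned and shifted by $Z^6\pm Z^{-11}$.

By the first point, all the jobs of a burst are admitted before it begins. Later admissions cannot affect their progress in the line. Thus the learner cannot adapt a burst to its own output. Each box answers its part $\mathbf t$ of the burst by an independent draw from $P_w(\mathbf t)$ or $P_{w'}(\mathbf t)$.

Define a reference system in which both answers are drawn afresh from $\bar P(\mathbf t)=\mathbb E P_w(\mathbf t)$. Its inputs are independent of the keys. By (L2) and convexity, $\mathbb E\|P_w(\mathbf t)-\bar P(\mathbf t)\|_{TV}\le\varepsilon$ for admissible $\mathbf t$.

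Couple either network to the reference system burst by burst, until the first failure. The mean number of bursts by time $T$ is at most $\lambda T$. So the observations differ with probability at most $2\lambda T\varepsilon+Te^{-\Omega(n)}$, which is negligible. The reward is a function of the observations and has second moment $Z^{O(1)}T^2$. The Cauchy–Schwarz inequality concludes the proof. ∎

### A.4 Total sum

The hypothesis of Lemma A.1 holds w.h.p., and $g^{\rm obs}\ge0$ always. The three lemmas give

$$\mathbb E\,\mathrm{Reg}(M_{w,w'},\mathcal L,T)\ge\tfrac12\alpha^2Z^{-16}\,T-Z^{O(1)}.$$

This proves Proposition 4.3 for a large enough $C$. ∎

## Appendix B Proof of Proposition 3.2

Property (L1) holds because all test stations have the same rate. Sections B.1–B.3 prove (L2) for a fixed admissible input $(t_i)$, which has at most $(1+\eta)nB$ points. Section B.4 proves (L3).

We drive each test station and the exit station by a Poisson clock. Each ring serves one job if the station is not empty.

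### B.1 Mean loads

For a time $t$, let $b_j$ be the measure with mass $1/(nB)$ at each point $t-t_i-10j$, and let $b=\sum_jb_j$. Every interval shorter than $10$ has $b$-mass at most $1+\eta$. Call $t$ *hot* if

$$\int_{[0,2]}(3-x)\,b(dx)>2+3\eta,$$

and *calm* otherwise. This classification does not depend on the key.

Put $h_\ell(x)=\int_{x-\ell}^xu$. With ideal delays, the mean number of arrivals to test station $l$ during $(t-\ell,t]$ is $(\eta B/K)\Lambda_l(\ell)$, where

$$\Lambda_l(\ell)=\sum_j\big(1+\delta\chi_l(j)w_j\big)\int h_\ell\,db_j .$$

For $\ell\le1$, the function $h_\ell$ vanishes outside $[0,2]$. On that interval,

$$h_\ell(x)\le\int_{x-\ell}^x\frac{6-2y}5\,dy=\frac{\ell^2}5+\frac{2\ell}5(3-x).$$

At a calm time, therefore,

$$\int h_\ell\,db\le\ell\Big(1-\frac{1-\ell}5+2\eta\Big)\qquad(0\le\ell\le1). \tag{5}$$

**Lemma B.1.** *Let $t$ be calm. Then $\Lambda_l(\ell)\le0.9\,\ell$ for all $\ell\le1/4$. W.h.p. over $w$, we also have $\Lambda_l(\ell)\le(1+\delta/4)\ell$ for all $l$ and all $\ell$.*

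*Proof.* We always have $\Lambda_l(\ell)\le(1+\delta)\int h_\ell\,db$. So (5) gives the first claim, and gives the second for $\ell\le1-5\delta$. For $\ell\ge1+\delta$, the second claim follows from

$$\int h_\ell\,db\le(1+\eta)\big(\lfloor(\ell+1)/10\rfloor+1\big).$$

Now let $1-5\delta<\ell<1+\delta$, and put $I=[1-200\delta,1+200\delta]$. On $I$ we have $h_\ell=1-O(\delta)$. Outside $I$ we have $h_\ell\le1-159\delta$, because $u\ge4/5$ on $[0,1]$. If $b([0,3]\setminus I)\ge1/20$, then

$$\Lambda_l(\ell)\le(1+\delta)(1+\eta-7.9\delta)\le\ell.$$

Otherwise, (5) and the mass bound give

$$\Lambda_l(\ell)\le(1+2\eta)\ell+\delta\Big(\frac1{20}+O(\delta)+\sum_j\chi_l(j)w_j\,b_j(I)\Big).$$

Admissibility gives $b_j(I)\le400\delta\lambda/(nB)=O(1/n)$. By Hoeffding's inequality and a union bound over $l$, the last sum is at most $1/20$ w.h.p. It does not depend on $\ell$, so the claim follows. ∎

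### B.2 Typical trajectories

Let $\theta\sim K^{-27}$ be the mean service time of a test station. Cut time into *steps* of length $\theta$, and group these into *cells* of $K^3$ steps. A cell is calm if all its points, including its endpoints, are calm. We only need the $Z^{O(1)}$ cells from the first entry until $10n+4$ time units after the last entry.

**Lemma B.2.** *Except with probability $Z^{O(1)}K^{-d}$, over the key and the trajectory:*

- **(a)** *the exit station is busy at all times within $\eta/2$ of a hot time;*
- **(b)** *at the start of each calm cell, every test station holds at most $K$ jobs;*
- **(c)** *each step of a calm cell brings at most $0.9K$ ordinary jobs to the test stations;*
- **(d)** *each run of at most $d+1$ consecutive calm cells brings at most $d$ special jobs.*

*Proof.* W.h.p., all delays are within $K^{-30}$ of their ideal values. Arrival counts with ideal delays are sums of independent indicators, so Chernoff bounds apply. The ideal arrival intensity at a test station never exceeds $2/\theta$. Enlarging an interval by $K^{-30}$ thus adds $o(1)$ to its mean count at each test station.

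(a) Let $\mu_e$ be the rate of the exit station. For $x\in[0,2]$ we have $v([x-2,x])=3-x$. If $t$ is hot, the mean number of ideal mask arrivals in $[t-2-\eta,t-\eta]$ therefore exceeds $\mu_e(2+3\eta)$. The mean number of rings in $[t-2-\eta-K^{-30},t+\eta/2]$ is at most $\mu_e(2+1.6\eta)$.

W.h.p., all these counts are within $\eta B/100$ of their means. To get this for all $t$ at once, use monotonicity in the endpoints and a polynomial grid containing the atoms of the mean measure. The arrivals then outnumber the rings, which proves (a).

(b) If the backlog exceeds $K$, then for some $k$ the arrivals in the last $k+1$ steps exceed the rings in the last $k$ steps by more than $K$. By Lemma B.1, the mean number of these arrivals is at most $0.9k+O(1)$ when $k\theta\le1/4$, and at most $(1-\delta/5)k+O(1)$ otherwise. The respective probabilities are $e^{-\Omega(K+k)}$ and $e^{-\Omega(\delta^2k)}$. Their sum over $k$ is $e^{-\Omega(K)}$.

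(c) By (5), the mean count is at most $0.81K$. Apply a Chernoff bound.

(d) By (5), the mean count is at most $(d+1)\delta K^4\le1/K$. So the count exceeds $d$ with probability at most $K^{-d-1}$. ∎

### B.3 Coupling two keys

Run $F_w$ and $F_{w'}$ with the same trajectories in the lines, and condition on these trajectories. Use the same clock at the exit station. The failure of any property in Lemma B.2, for either key, is counted as a failure of the coupling.

Call a calm cell *quiet* if it brings no special job. The first and last cells are quiet. A *stretch* is a maximal run of cells that are not quiet. By (d), any $d+1$ consecutive calm cells include a quiet one. So each stretch is of one of two types.

- **Type I.** It has only calm cells, and it brings at most $d$ special jobs.
- **Type II.** It contains a hot time. Every point of the stretch and of the next quiet cell is then within $d+2$ cells of a hot time. Since $(d+2)K^3\theta<\eta/2$, the exit station is busy throughout, by (a).

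Place the test stations at $K$ *positions*. Both boxes use the same clock at each position and send each ordinary job to the same uniform position. Each box keeps its own bijection from station labels to positions. A special job draws a label and joins the corresponding position.

A box may exchange the labels of two positions whenever both are empty. This does not change the law of its labelled process, because the future clocks and ordinary choices are exchangeable over positions.

**Quiet cells.** In a quiet cell, consider the *envelope* that starts with $K$ jobs at each position and uses the common clocks and arrivals. By (b), it dominates both boxes. Cut the cell into $K$ pieces of $K^2$ steps. We claim that w.h.p., in every piece, each pair of positions is at some time simultaneously empty in the envelope.

By (c), a backlog $Y$ becomes, after one step, stochastically at most

$$(Y-\mathrm{Poisson}(1))^++\mathrm{Bin}(\lfloor0.9K\rfloor,1/K),$$

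where the two random variables are independent. For a pair of positions, put $U=e^{Y_1/20}+e^{Y_2/20}$. Since

$$e^{-1/20}-1+0.9(e^{1/20}-1)<0,$$

the conditional mean of $U$ after a step is at most $\varrho U+C$, for constants $\varrho<1$ and $C$. When $U\le2C/(1-\varrho)$, both positions are empty after one step with probability at least a constant $q>0$.

It follows that $U+2C/q$, set to zero once the pair has been empty in the current piece, contracts in mean by a fixed factor at each step. At the start of any piece, $\mathbb EU=O(e^{K/20})$. The failure probability is thus $e^{-\Omega(K^2)}$, and a union bound proves the claim.

The claim has two consequences. First, the two boxes have the same backlog at every position by the end of the cell. Second, each box can move to any prescribed bijection during the cell, by making one transposition per piece.

**Type I stretches.** In the preceding quiet cell, let each box move to a uniform bijection. The law of the positions taken by the special jobs is then determined by the law of their partition into groups with equal labels.

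Consider a set $J$ of at most $d$ special jobs, with indices $j_i$. They all draw the same label with probability

$$\sum_l\prod_{i\in J}\frac{1+\chi_l(j_i)w_{j_i}}K=K^{1-|J|}\,2^{\,|J|-|\{j_i:\,i\in J\}|},$$

by $d$-wise independence. This does not depend on $w$.

The probability that labels are constant on every block of a given partition is a product of such terms. By Möbius inversion, the law of the partition does not depend on $w$ either. We can therefore couple the bijections and labels of the two boxes so that all special jobs take the same positions. Within each box, the labels keep their correct law and are independent of that box's bijection and of the past. The boxes then agree throughout the stretch.

**Type II stretches.** Draw the labels independently in the two boxes. Their test stations may differ during the stretch, but they agree again by the end of the next quiet cell. By conservation of jobs, they have then sent equally many jobs to the exit station. The exit station was busy throughout in both boxes. It therefore produced the same departures and ends with the same backlog.

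By induction over the stretches, the departure times coincide except with probability $Z^{O(1)}K^{-d}$. Since $Z=K^{\Theta(1)}$ and $d=\Theta(\log Z/\log\log Z)$, this proves (L2).

### B.4 Opening the lock

Let $J_+=\{j:w_j=1\}$. By Hoeffding's inequality, w.h.p.,

$$|J_+|\ge n/3\qquad\text{and}\qquad\Big|\sum_{j\in J_+}\chi_l(j)w'_j\Big|\le|J_+|/20\quad\text{for all }l.$$

Put $\beta=\delta/100$. Spread an intensity of mass $nB$ uniformly over the intervals $10(n-j)+[0,\beta]$, for $j\in J_+$. Its density is at most $3B/\beta=\lambda/2$, and $nB\le S/2-S^{2/3}$. Take $t^*=10n+1+\delta/4$.

A job that enters in interval $j$ and picks index $j'$ belongs to *wave* $n-j+j'$. Each wave has mean size at most $B$. Measure work at a station in units of time, by dividing job counts by its service rate. W.h.p., all fluctuations within a wave are then $O(\eta)$.

Wave $k$ leaves the lines during $10k+[-2.1,1.1]$. It brings at most $1.1$ units of work to each test station and at most $3.1$ to the exit station. It is therefore gone before the next wave arrives. Only wave $n$ matters at $t^*$. It has mean size exactly $B$, with indices uniform on $J_+$. From now on, measure time from $10n$.

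In $F_w$, test station $1$ receives $(1+\delta)/(1+\delta/2)\pm O(\eta)$ units of work between times $-O(\eta)$ and $1+\beta+O(\eta)$. It is still busy at time $1+\delta/4$.

In $F_{w'}$, use $\int_y^1u\le1-y$ for $y\le1$. The work reaching any test station after a time $s\le1+\beta$ is at most

$$\frac{1+\delta/20}{1+\delta/2}(1+\beta-s)+O(\eta).$$

So all test stations are empty by time $1+\beta+O(\eta)$. Likewise, $v([y,\infty))\le1-y$ for $y\le0$, so the mask work arriving after $s$ is at most $1+\beta-s+O(\eta)$. The test stations add only $O(\eta)$ work at the exit station. Hence the exit station is also empty by time $1+\beta+O(\eta)<1+\delta/4$.

The lines hold the same jobs in both boxes. The mean numbers of departures by $t^*$ therefore differ by at least $1-o(1)$, which proves (L3). ∎

## Appendix C Proof of Proposition 3.3

Let $S=4n^4$, $\lambda=2n^3$ and $c_0=\lfloor n^2/20\rfloor$. Split $\{1,\dots,n^2\}$ into $n$ groups of size $n$. A key $w$ selects one index from each group.

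A job picks a uniform $j\le n^2$ and crosses a line of delay $j$ and accuracy $1/4$. If $j\in w$, it then visits a *narrow* station with $c_0$ servers. Otherwise it visits a station with $S$ servers. All these servers have rate one, so (L1) holds. Let $Z=n^{O(1)}$ bound the size, with $Z\ge n^5$.

Let $F_0$ be the same box with infinitely many servers at both stations. Its departures do not depend on the key. It agrees with $F_w$ as long as its narrow station holds at most $c_0$ jobs.

**(L2).** Fix an admissible input and an integer $k$. Let $\xi_i$ be the final service time of job $i$. Let $n_j$ count the jobs that pick $j$ and for which $[t_i+j-\frac14,\,t_i+j+\frac14+\xi_i]$ meets $[k,k+1]$.

The rate condition gives $\mathbb En_j=O(\lambda/n^2)=O(n)$. For a given job, at most $\xi_i+5/2$ indices qualify, so $\mathbb E\sum_jn_j=O(S/n^2)=O(n^2)$. By Chernoff bounds, w.h.p. $\max_jn_j=O(n)$ and $\sum_jn_j=O(n^2)$.

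Given these counts, $\sum_{j\in w}n_j$ is a sum of $n$ independent terms of size $O(n)$, with total mean $O(n)$. By Hoeffding's inequality, it is at most $c_0$ w.h.p. A union bound over $k$ shows that $F_w$ agrees with $F_0$ w.h.p., which gives (L2).

**(L3).** Use density $n^3$ on the intervals $[n^2-j,n^2-j+1]$, for $j\in w$. On average, $n^2$ jobs pick the index of their own interval. They reach the narrow station during $n^2+[-\frac14,\frac54]$, and a fraction $e^{-3/2}>1/5$ of them need more than $3/2$ units of service. So w.h.p. some job waits before time $n^2+2$.

With probability bounded below, the first such job waits at least $1/c_0$ and needs at most one unit of service. No job leaves earlier than in $F_0$. The deficit of mean departures relative to $F_0$ thus has integral $\Omega(1/c_0)$ over $[0,n^2+4]$. At some time $t^*$ it is $\Omega(n^{-4})$.

This input is admissible w.h.p. and independent of $w'$. By the proof of (L2) and Markov's inequality, the deficit of $F_{w'}$ is negligible for all but an $e^{-\Omega(n)}$ fraction of pairs of keys. ∎

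## Appendix D Proof of Theorem 5.1

The notation of this appendix is local. We use Zuckerman's theorem [19]: for every $\epsilon>0$, it is NP-hard to approximate the clique number $\omega$ of an $n$-vertex graph within a factor $n^{1-\epsilon}$.

### D.1 The network

Put $b=4n^2$ and $v_i=i+bi^2+b^2i^3$. A sum $v_i+v_j+v_k$ determines the first three power sums of $i,j,k$, and hence the multiset $\{i,j,k\}$. Let $\mathcal D$ be the set of numbers $|v_i-v_j|$ over the edges $ij$.

**Lemma D.1.** *A set of integers whose pairwise distances all lie in $\mathcal D$ has at most $\omega$ elements.*

*Proof.* Translate one element to $0$. Each other element is $v_i-v_j$ for an ordered edge $(i,j)$. For two of them, we have

$$v_i-v_j-v_{i'}+v_{j'}=v_k-v_{k'}$$

for some edge $kk'$. Thus $\{i,j',k'\}=\{j,i',k\}$ as multisets. This forces either $i=i'$ with $jj'$ an edge, or $j=j'$ with $ii'$ an edge.

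Ordered pairs that pairwise share a coordinate all share the same one. The common vertex and the other endpoints form a clique of the same size as the set. ∎

Let $G=nv_n$, $K=20Gv_n$, $\eta=K^{-3}$, $r=\eta/16$ and $S=n$. The network has $K$ consecutive *stages*, each made of $K^5$ parallel stations, and one extra station $\star$. A job chooses uniformly within each stage. Stage $d$ is *safe* if $|d-10G\Delta|\le2G$ for some $\Delta\in\mathcal D$.

An admitted job goes to $\star$ with probability $1/4$, and otherwise to stage $1$. After each unsafe stage, it is diverted to $\star$ with probability $\eta$. It leaves after $\star$, or after the last stage if it is never diverted. Set $\gamma_{\rm reject}=m+r$, where $m\in[K/2,K+1]$ is the mean total service time.

Every load is at most $1/2$, and $|M|=O(n^{90})$. We show that, for large $n$,

$$\frac{r\omega}{6K}\le g^{\rm obs}\le g^{\rm full}\le\frac{4r\omega}K,\qquad g^{\rm count}\le\frac{2r}K. \tag{6}$$

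### D.2 Bound on the fully observed gain

Call a job *regular* if it crosses all stages without waiting, and finishes each stage $d$ at an age within $G/2$ of $d$. Since $G^2/K=n/20$, a job is irregular with probability at most

$$\tfrac14+K\eta+nK^{-4}+e^{-\Omega(n)}\le\tfrac12,$$

conditionally on the past at its admission.

Call an admission *risky* if some station of an unsafe stage is busy at that moment. With probability $1/4$, the new job goes to $\star$. If $\star$ is busy, the new job waits. Otherwise, with probability $\eta/2$, the busy unsafe station finishes first and sends its job to wait at $\star$. Each such wait has mean at least one, and distinct admissions are charged distinct waits. So each risky admission accounts for at least $\eta/8=2r$ of mean waiting.

Call an admission *good* if it is regular and not risky. The mean number of admissions is at most twice the mean number of good and risky ones. Hence

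$$r\,\mathbb EA(T)-\mathbb EW\le2r\,\mathbb E[\text{number of good admissions}].$$

Take two good admissions less than $K/2$ apart. The first job is at a safe stage when the second is admitted. Their distance is therefore within $3G$ of $10G\mathcal D$.

Now take all good admissions in a half-open interval of length $K/2$. Measure their times from the first one, in units of $10G$, and round to integers. Three errors of size $3G$ add up to less than $10G$, so these integers have pairwise distances in $\mathcal D$. By Lemma D.1, there are at most $\omega$ of them. Lemma E.1 gives, for every policy,

$$V(T)\le2r\omega(2T/K+1)+|M|^4. \tag{7}$$

### D.3 A policy from a clique

Fix a maximum clique. In each cycle, admit the first arrival, if any, in each window $10Gv_i+[0,G/2]$, for $i$ in the clique. After the last window, wait until the network is empty. The mean number of admissions is at least $0.9\,\omega$.

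Draw all station choices and service times in advance. Except with probability $O(n^2K^{-4})$:

- no two jobs choose the same station in any stage;
- for each job and each $d$, its first $d$ stage service times sum to within $G/2$ of $d$;
- the service times at $\star$ sum to at most $G/2$;
- at most one job is diverted from a stage.

On this event nobody waits. Indeed, at each admission, every earlier job has an age within $G/2$ of $10G\mathcal D$. A diversion therefore occurs more than $G$ away from the admission of any other job. Also, admissions are at least $9G$ apart.

The mean waiting time equals the mean number of pairwise meetings at stations. This is at most $n^2K^{-4}$ in the stages and $O(n^4K^{-4})$ at $\star$, so it is $o(r)$. The windows end before time $K$, and the largest total service time has mean at most $K+1+\sqrt{n(K+1)}$. The mean cycle length is thus at most $3K$. Lemma E.1 gives $g^{\rm obs}\ge r\omega/(6K)$.

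### D.4 Count-based policies and conclusion

Started from an empty network, a count-based policy is a threshold. In steady state, an admitted job that finds $s\ge1$ jobs sees the product-form law of the closed network with $s$ jobs. The throughput of that network is nondecreasing in $s$ [1, Lemma 3.1], so it is at least $1/m$. Hence $\star$ is busy with probability at least $1/(4m)$, and the new job waits at least $1/(16m)>r$ on average.

Only admissions to an empty network are therefore profitable. Their rate is at most $1/m$, so $g^{\rm count}\le2r/K$. This completes (6).

Part 1 follows from (6) and Zuckerman's theorem, since $|M|^{1/100}=O(n^{0.9})$. Part 3 follows by taking the complete graph, and noting that threshold one has positive gain.

For part 2, take $T$ to be a large enough polynomial in $n$. The regret bound, (6) and (7) place $V^{\mathcal L}(T)/T$ between $r\omega/(7K)$ and $5r\omega/K$. The reward has polynomial variance. So polynomially many simulated runs estimate $\omega$ within a constant factor, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

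## Appendix E Classical lemmas

**Lemma E.1.** *Let $\gamma_{\rm reject}=m+r$, where $m$ is the mean total service time of a job. Stop admissions at $T$, and let $W$ be the total time that jobs spend waiting for a server. Then*

$$V(T)\le r\,\mathbb EA(T)-\mathbb EW+|M|^4.$$

*If a policy repeats independent cycles that begin and end with an empty network, its gain is $(r\,\mathbb EA-\mathbb EW)/\mathbb E\tau$, where $A$, $W$ and the length $\tau$ refer to one cycle.*

*Proof.* An admission is decided before the job's route and service times are drawn. So the mean total holding cost is $m\,\mathbb EA+\mathbb EW$. The part incurred after $T$ is at most $S|M|^3$. The second statement is the renewal–reward theorem. ∎

**Lemma E.2.** *Let $\Delta\ge1\ge\rho>0$ and $\nu=(nS\Delta/\rho)^4$. Consider $J=\lceil\nu\Delta\rceil$ single-server stations of rate $\nu$ in series, holding at most $S$ jobs. For large $n$, conditionally on the past, an entering job crosses them in time $\Delta\pm\rho$ with probability at least $1-e^{-n}$.*

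*Proof.* The crossing time is at least the sum of the job's own $J$ service times. By memorylessness and the tandem recursion [21], it is at most the maximum, over at most $J^S$ lattice paths, of a sum of $J+S-1$ independent exponentials of rate $\nu$.

Each of these sums has mean within $\rho/2$ of $\Delta$. Each deviates from its mean by more than $\rho/2$ with probability at most $2\exp(-\rho^2\nu/(64\Delta))$. A union bound concludes the proof. ∎
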